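# Contexts Cannot Be Replaced by Lemmas in Totality Checking in Twelf

Claude

*Autonomous unpublished manuscript*

**Abstract.** Twelf establishes meta-theorems about LF specifications by checking that moded logic programs are total. Wang and Nadathur translate such checks into proofs in the logic M₂ when they use neither lemmas nor contexts (regular worlds). We ask whether the ban on contexts excludes any theorem about closed objects once lemmas are allowed, and we show that it does. Reflexivity of parallel reduction, weak normalization for the simply typed λ-calculus and the decoding of de Bruijn terms, all stated with higher-order abstract syntax, have no Twelf proofs whose clauses have only atomic premises. This holds whatever lemmas, auxiliary types, splittings and termination orders are used. They also have no proofs in M₂ with lemmas, provided that case analysis uses strict unifiers such as pattern unifiers. The reason is quantitative: from abstraction-free inputs, a well-moded program without contexts produces only exponentially many λ-terms of each size. We also show that, with a unifier that is not strict, M₂ proves a formula that has no Twelf proof without contexts.

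## 1 Introduction

The logical framework LF [5] represents binding in an object system by its own abstraction. In Twelf, a meta-theorem about such a representation is proved by writing a logic program and checking that it is total [14, 17]. To recurse under a binder, the program usually introduces a new parameter. It then runs in a growing context, whose shape is described by a regular world.

Wang and Nadathur [18] extract explicit proofs in the logic M₂ [16] from totality checks that use no lemmas and no contexts. They expect the general case to require the richer logic M₂⁺ [15]. Their two restrictions suggest a question. Suppose that a meta-theorem concerns only closed objects, so that it can be stated in M₂. Can the contexts in its proof always be traded for lemmas?

The failure of the usual proof does not settle this. A program without contexts can compute any recursive function on codes. It can also match under binders, pass around higher-order objects that stand for entire environments, and build terms with arbitrarily many nested binders.

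We show that the answer is nevertheless negative. A well-moded program without contexts, run on abstraction-free inputs, produces only $2^{O(n)}$ λ-terms of size at most $n$. It therefore misses almost all of the $n!$ terms $\lambda x_1\ldots\lambda x_n.\,x_{\pi(1)}\cdots x_{\pi(n)}$. We characterize the sets of terms that such programs can reach, and lemmas make no difference to this characterization. A version of the bound for inputs with binders shows that even the reflexivity of parallel reduction needs contexts.

The same bounds apply to M₂ with lemmas when its case analyses use strict unifiers. For such proofs, this confirms that a richer target logic is necessary. The condition on unifiers cannot be dropped from the underlying invariant. As presented in [18], M₂ accepts any most general unifier, and we use this to prove, without recursion, a formula that has no Twelf proof without contexts.

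The difficulty that Horn clauses have with binders was discussed through examples by Nadathur and Miller [12]. The closest theorem we know is Joly's classification [8], in answer to a question of Statman, of the simple types whose closed terms are generated by finitely many combinators. It implies that the type representing untyped λ-terms is not finitely generated. We need two things beyond this. First, programs take terms apart as well as applying them, so we need an invariant that survives pattern matching. Second, we need information about proper subsets of a type, which we get by proving that every finitely generated set has at most exponential growth. That proof builds on the productivity analysis of Parys [13] and on the type-directed grammar transformations of Kobayashi, Inaba and Tsukada [9].

Section 2 defines the proofs that we consider. Section 3 establishes the invariant, and Section 4 counts the terms that satisfy it. Section 5 derives the unprovability results, and Section 6 lists what remains open. The counting theorem is proved in the appendix.

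## 2 Twelf and M₂ in the Closed World

We fix notation for LF and then describe two notions of proof without contexts. Both are deliberately liberal, since our results about them are negative.

### 2.1 LF Objects as Simply Typed Terms

Signatures are finite. An object is *ground* if it has no free variables. A *ground substitution for* $\Gamma$ maps the variables of $\Gamma$ to ground objects of the appropriate types.

Simple types are built from one base type $o$, and the *size* of a type is the number of occurrences of $o$ in it. A *term* is a simply typed λ-term with constants, one of which is a special constant $*:o$. Equality of terms is βη-conversion, and terms are counted up to equality. The *size* $|M|$ of a term is the number of occurrences of variables and constants in its η-long β-normal form. We write $S$ and $K$ for the typed instances of $\lambda f g x.\,f\,x\,(g\,x)$ and $\lambda x y.\,x$.

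An LF type erases to a simple type when atomic types are replaced by $o$ and products by arrows. LF objects then erase to terms. Erasure commutes with substitution, takes canonical forms to long normal forms, and is injective on the canonical objects of a given type. We leave it implicit.

Occurrences of variables in an object are taken in the erasure of its canonical form. An occurrence of a free variable is *strict* if its arguments are distinct bound variables and it does not lie within an argument of a free variable.

Our running example is the signature

$$\mathsf{tm}:\mathsf{type},\qquad \mathsf{app}:\mathsf{tm}\to\mathsf{tm}\to\mathsf{tm},\qquad \mathsf{abs}:(\mathsf{tm}\to\mathsf{tm})\to\mathsf{tm}.$$

For a permutation $\pi$ of $\{1,\ldots,n\}$ with $n\ge2$, let $T_\pi:\mathsf{tm}$ encode $\lambda x_1\ldots\lambda x_n.\,x_{\pi(1)}\cdots x_{\pi(n)}$. Its size is $3n-1$.

### 2.2 Totality Checking without Contexts

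**Definition 1.** A *closed-world program* is a set $\mathcal P$ of type families, each with its parameters divided into inputs and outputs, that meets the following condition. Every constant whose target family is in $\mathcal P$ is a clause
$$c:A\leftarrow A_1\leftarrow\cdots\leftarrow A_m,$$
with implicitly quantified variables, where $A$ and the $A_i$ are atomic types headed by families in $\mathcal P$.

Each clause must also be mode consistent. Let $V_0$ contain the variables with a strict occurrence in an input argument of $A$. Let $V_i$ add to $V_{i-1}$ those with a strict occurrence in an output argument of $A_i$. Then the variables in the inputs of $A_i$ must lie in $V_{i-1}$, and those in the outputs of $A$ must lie in $V_m$.

This is the mode condition of [18], where we have spelled out that a strict occurrence counts only in an argument that is being matched. Lemmas and mutual recursion are allowed, and clause variables may have any type. Families outside $\mathcal P$ are unrestricted, so the object system may use hypothetical judgments freely.

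A *formula* has the form $\forall\Gamma_1.\exists\Gamma_2.\top$. An *auxiliary extension* of a signature adds new type families, and new constants for those families only. It does not change the ground objects of the old types.

**Definition 2.** The formula $\forall\Gamma_1.\exists\Gamma_2.\top$ has a *closed-world Twelf proof* if some auxiliary extension has a closed-world program containing a total family $a:\Pi\Gamma_1.\Pi\Gamma_2.\mathsf{type}$ with inputs $\Gamma_1$. Totality means that for each ground $\theta_1$ for $\Gamma_1$ there is a ground $\theta_2$ for $\Gamma_2[\theta_1]$ such that $a\,\theta_1\,\theta_2$ has a ground inhabitant.

We ask only that totality be true. The definition thus covers all sound termination and coverage checks, including those that split on variables of function type.

### 2.3 Strict Proofs in M₂

The sequents of M₂ have the form $\Gamma;\Delta\longrightarrow F$, where $\Gamma$ is an LF context and $\Delta$ lists assumed formulas [18]. The rules ∀R and ∃L move quantified variables into $\Gamma$. The rules ∀L and ∃R instantiate quantifiers with a substitution written in the proof. The recursion rule adds the goal to $\Delta$, subject to a termination proviso.

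The case rule analyzes a variable $x$ of atomic type $A$. It has one premise for each constant $c:\Pi\Gamma_c.A_c$ for which $(A=A_c,\ x=c\,\Gamma_c)$ is solvable. Each such problem must have a most general unifier (mgu), which is applied to the sequent to obtain the premise. As usual, unifiers are compared on the variables of the problem.

**Definition 3.** A substitution $\Gamma'\vdash\sigma:\Gamma$ is *strict* if each variable of $\Gamma'$ has a strict occurrence in one of its values. A *strict proof* is a derivation, over an auxiliary extension, that uses the quantifier rules, the recursion rule and the following two rules.

1. A closed formula that already has a strict proof may be added to $\Delta$.
2. The sequent $\Gamma;\Delta\longrightarrow F$ follows from finitely many sequents $\Gamma_i;\Delta[\sigma_i]\longrightarrow F[\sigma_i]$, provided that each $\Gamma_i\vdash\sigma_i:\Gamma$ is strict and that every ground substitution for $\Gamma$ is a ground instance of some $\sigma_i$.

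The second rule includes each use of the case rule whose mgus are strict, as those computed by pattern unification [11] are. It also includes splitting on variables of function type with such unifiers.

Proofs are run as functional programs. An environment gives a ground object to each variable in $\Gamma$. It gives each assumption either a ground substitution or a suspended subproof with its own environment. A case analysis selects a branch by matching some $\sigma_i$ against the environment. All that we use of the proviso on recursion is that a run on ground inputs terminates, and so returns ground witnesses.

## 3 An Invariant for Closed-World Proofs

Both kinds of proof obtain new objects in only two ways: by instantiating one of finitely many objects, and by matching against one. We define classes of terms that are closed under both operations.

### 3.1 Terms of Bounded Width

A simple type is *first-order* if it has the form $o\to\cdots\to o$, possibly without arrows. A constant is *second-order* if all its argument types are first-order, as is the case for $\mathsf{app}$ and $\mathsf{abs}$.

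Let $C$ be a set of second-order constants. A *$C$-form* is a closed long normal term of first-order type whose constants all belong to $C$. These terms will account for inputs that contain binders. Throughout, $k$ is at least the size of the type of each constant.

**Definition 4.** The *expressions* for $k$ and $C$ are generated by the following clauses. Each clause applies only if the type of the resulting term has size at most $k$.

1. A variable or constant is an expression.
2. If $E_1$ and $E_2$ are expressions, so is $E_1\,E_2$.
3. If $E$ is an expression, $m\geq1$ and $\lambda x_1\ldots x_m.E$ is closed, then this abstraction is an expression.
4. If $U$ is a $C$-form and $E_1,\ldots,E_j$ are expressions of type $o$, where $j\ge0$, then $U\,E_1\cdots E_j$ is an expression.

We write $W_k(C)$ for the set of terms that are equal to an expression, and $W_k$ for $W_k(\emptyset)$. A set of terms has *bounded width* if it is contained in some $W_k$.

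The abstractions in clause 3 are supercombinators [7]. Clause 4 places no bound on the type of $U$ itself.

Bounded width does not bound the nesting of binders. For example, put $F_0=\lambda e.e$ and
$$F_{n+1}=\lambda e.\,\mathsf{abs}\,\big((\lambda e'x.\,F_n\,(\mathsf{app}\,e'\,x))\,e\big).$$
All these terms lie in $W_3$, although $F_n\,e$ encodes $\lambda x_1\ldots\lambda x_n.\,e\,x_1\cdots x_n$.

**Lemma 5.** (a) Every closed term lies in $W_k(C)$ for all large $k$.

(b) If $M\in W_k(C)$ and $\lambda\bar x.M$ is closed and has a type of size at most $k$, then $\lambda\bar x.M$ equals a closed expression. Here $\bar x$ may be empty.

*Proof.* (a) By bracket abstraction, the term equals an applicative combination of constants, $S$ and $K$. This is an expression for large $k$.

(b) Expressions are closed under the substitution of expressions for variables, because all abstractions in Definition 4 are closed. Take an expression equal to $M$. Replace each of its free variables outside $\bar x$ by the term $\lambda\bar y.{*}$ of the same type. The result is still equal to $M$, and clause 3 applies to it if $\bar x$ is nonempty. ∎

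Constants outside $C$ that do not occur in $M$ can be removed in the same way. Membership in $W_k(C)$ is therefore unaffected by auxiliary extensions.

### 3.2 Instantiation and Matching

The next lemma shows that taking a term apart does not increase $k$.

**Lemma 6.** Let $h$ be a variable or a constant. If $h\,M_1\cdots M_r$ has type $o$ and lies in $W_k(C)$, then each $M_i$ lies in $W_k(C)$.

*Proof.* Let $E$ be an expression equal to this term. We use induction on the length of the longest β-reduction from $E$. By Definition 4, $E$ has one of three forms, in each of which $E_1,\ldots,E_s$ are expressions.

Suppose that $E$ is $h'\,E_1\cdots E_s$, with $h'$ a variable or constant. By the Church–Rosser property, $h'$ is $h$ and $E_i=M_i$.

Suppose that $E$ is $(\lambda x_1\ldots x_m.E_0)\,E_1\cdots E_s$, with its head given by clause 3. Since $E$ has type $o$, we have $s\ge m$. Thus $E$ reduces to the expression $E_0[E_1/x_1,\ldots,E_m/x_m]\,E_{m+1}\cdots E_s$, and the induction hypothesis applies.

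Finally, suppose that $E$ is $U\,E_1\cdots E_s$ for a $C$-form $U=\lambda x_1\ldots x_s.V$. If $V$ is some $x_j$, then $E$ reduces to $E_j$, and the induction hypothesis applies. Otherwise $V$ is $c\,V_1\cdots V_r$ with $c\in C$. Then $h$ is $c$, and $M_i=(\lambda\bar x.V_i)\,E_1\cdots E_s$. Since $c$ is second-order, $\lambda\bar x.V_i$ is a $C$-form. The type of $M_i$ is an argument type of $c$, so clause 4 applies. ∎

**Lemma 7.** Let $P$ be an object in a context $\Gamma$. For all large $k$, the following hold for every ground substitution $\theta$ for $\Gamma$.

(a) If $\theta(X)\in W_k(C)$ for every $X$ occurring in $P$, then $P[\theta]\in W_k(C)$.

(b) If $P[\theta]\in W_k(C)$, then $\theta(X)\in W_k(C)$ for every $X$ with a strict occurrence in $P$.

*Proof.* (a) Let $\bar X$ list the variables occurring in $P$. Apply Lemma 5(a) to $\lambda\bar X.P$, and then use closure under application.

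(b) Take $k$ at least the size of each type in $\Gamma$. Follow the path from the root of $P$ to the strict occurrence. We claim that $Q[\theta]\in W_k(C)$ for each canonical subterm $Q$ on this path.

If $Q$ is $\lambda z.Q'$, then $Q'[\theta]=Q[\theta]\,z$, and clauses 1 and 2 apply. If the path enters an argument of $Q=h\,Q_1\cdots Q_r$, then strictness makes $h$ a constant or a variable bound in $P$. So $\theta$ leaves $h$ in place, and Lemma 6 applies.

At the end of the path we obtain $\theta(X)\,\bar y\in W_k(C)$ for distinct variables $\bar y$. Since $\theta(X)$ is closed, Lemma 5(b) gives $\theta(X)\in W_k(C)$. ∎

### 3.3 Preservation of Width

**Lemma 8.** Fix a closed-world program and a set $C$. The following holds for all large $k$. If $a$ is a family of the program, $a\,\bar M\,\bar N$ has a ground inhabitant and the inputs $\bar M$ lie in $W_k(C)$, then so do the outputs $\bar N$.

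*Proof.* Choose $k$ so that Lemma 7 holds for all arguments of the heads and premises of clauses. We use induction on the canonical inhabitant. It consists of a clause $A\leftarrow A_1\leftarrow\cdots\leftarrow A_m$ applied to a ground substitution $\theta$ and to ground inhabitants of the $A_i[\theta]$. Moreover, $A[\theta]$ is $a\,\bar M\,\bar N$.

By Lemma 7(b), $\theta$ maps $V_0$ into $W_k(C)$. Suppose that it maps $V_{i-1}$ into this set. Lemma 7(a) puts the inputs of $A_i[\theta]$ in the set, and the induction hypothesis does the same for the outputs. By Lemma 7(b), $\theta$ maps $V_i$ into the set. Once we reach $V_m$, Lemma 7(a) gives the claim for $\bar N$. ∎

**Definition 9.** A formula $\forall\Gamma_1.\exists\Gamma_2.\top$ is *tame* if the following holds for every set $C$ of second-order constants of its signature and all large $k$. For each ground $\theta_1$ for $\Gamma_1$ with values in $W_k(C)$, there is a ground $\theta_2$ for $\Gamma_2[\theta_1]$ with values in $W_k(C)$.

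**Theorem 10.** A formula that has a closed-world Twelf proof or a strict proof is tame.

*Proof.* The first case follows from Lemma 8.

For a strict proof, choose $k$ so that Lemma 7 holds for all values of the substitutions written in the proof and its lemmas. Run the proof on $\theta_1$. We show, by induction on the run, that every object placed in an environment or returned as a witness lies in $W_k(C)$.

The rules ∀L and ∃R instantiate a written substitution, so Lemma 7(a) applies. A case analysis matches a strict substitution against the environment, so Lemma 7(b) applies to every variable of the chosen branch. The other rules only pass on objects that are already present. The run terminates, and its result is the required $\theta_2$. ∎

## 4 Counting Terms of Bounded Width

We now show that sets of bounded width are small, and that bounded width describes exactly which sets of λ-terms can be reached without contexts.

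### 4.1 The Exponential Bound

A set $G$ of closed terms *generates* the terms that are equal to applicative combinations of its members. The following theorem is proved in the appendix.

**Theorem 11.** For every finite set $G$ of closed terms and every simple type $A$, the set $G$ generates $2^{O(n)}$ terms of type $A$ and size at most $n$.

The set $W_k(C)$ contains all $C$-forms of type $o$, so we must discount these before counting. The *pruning* $M^\dagger$ of $M$ is obtained by replacing each constant in $C$ by the term $\lambda\bar z.{*}$ of the same type. Pruning respects equality, and it is the identity when $C$ is empty.

**Lemma 12.** For each $k$ and $C$, some finite set generates the prunings of all closed members of $W_k(C)$.

*Proof.* Let $G$ contain $*$, the prunings of the constants, and all terms
$$\lambda\bar x.x_i,\qquad K_{\bar x}=\lambda u\,\bar x.\,u,\qquad S_{\bar x}=\lambda f g\,\bar x.\,f\,\bar x\,(g\,\bar x).$$
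Here $\bar x$ has fewer than $k$ variables, and the $x_i$, $u$, $f\,\bar x$ and $g\,\bar x$ have types of size at most $k+1$. This set is finite. By Lemma 5(b), it suffices to show that $G$ generates $\lambda\bar x.E^\dagger$ for each expression $E$ whose free variables lie in such a list $\bar x$. We use induction on $E$.

A variable gives a projection, a constant is handled by $K_{\bar x}$, and an application by $S_{\bar x}$. For a closed abstraction $\lambda\bar z.E_0$, the induction hypothesis gives $\lambda\bar z.E_0^\dagger$, and we apply $K_{\bar x}$ to it.

In clause 4, $U^\dagger$ is a projection or has the form $\lambda\bar z.{*}$. Hence $E^\dagger$ equals $\lambda\bar y.y_i$, $K_{\bar y}\,{*}$ or $K_{\bar y}\,E_i^\dagger$, where the type of $K_{\bar y}$ has size at most $k+1$. In the first two cases we apply $K_{\bar x}$. In the third, $\lambda\bar x.E^\dagger=S_{\bar x}\,(K_{\bar x}\,K_{\bar y})\,(\lambda\bar x.E_i^\dagger)$. ∎

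Combining this lemma with Theorem 11 gives the bound that we will use.

**Corollary 13.** For each $k$, $C$ and $A$, the closed members of $W_k(C)$ of type $A$ have $2^{O(n)}$ distinct prunings of size at most $n$. In particular, no $W_k$ contains all the $T_\pi$.

### 4.2 Exactness of the Invariant

An object is *abstraction-free* if its canonical form contains no abstraction. A program *reaches* the objects that it outputs on ground abstraction-free inputs.

**Theorem 14.** For a set $X$ of ground objects of type $\mathsf{tm}$, the following are equivalent.

1. Some closed-world program in an auxiliary extension reaches every member of $X$.
2. $X$ has bounded width.
3. Every member of $X$ is reached by a single family in an auxiliary extension that passes the totality check of [18], without lemmas or contexts.

Such a set has $2^{O(n)}$ members of size at most $n$.

*Proof.* Ground abstraction-free objects are expressions, so (1) implies (2) by Lemma 8. Clearly (3) implies (1), and the final claim is Corollary 13.

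Assume (2), and take a finite set $G$ that generates $X$, using Lemma 12. Reading $o$ as $\mathsf{tm}$ and $*$ as $\mathsf{abs}\,(\lambda x.x)$ turns its members into ground LF objects. Let $A_1,\ldots,A_r$ list the subexpressions of their types. Choose a ground object $d_i:A_i$ for each $i$.

Declare a type $\mathsf{code}$ with a constant $\hat g$ for each $g\in G$, and with a binary constant $\mathsf{ap}_{ijl}$ whenever $A_i=A_j\to A_l$. Let $\mathsf{val}:\mathsf{code}\to A_1\to\cdots\to A_r\to\mathsf{type}$ have its first parameter as its only input. Its clauses are
$$\mathsf{val}\ \hat g\ d_1\cdots g\cdots d_r,$$
$$\mathsf{val}\ (\mathsf{ap}_{ijl}\,P\,Q)\ d_1\cdots(Y_i\,Z_j)\cdots d_r\ \leftarrow\ \mathsf{val}\,P\,Y_1\cdots Y_r\ \leftarrow\ \mathsf{val}\,Q\,Z_1\cdots Z_r,$$
where $g$ and $Y_i\,Z_j$ occupy the output positions of their types.

These clauses are mode consistent and recurse on subterms. One splitting establishes input coverage, and the outputs of the premises are distinct fresh variables. So the totality check succeeds. By induction, every applicative combination of members of $G$ is an output for its own code. ∎

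## 5 Meta-Theorems That Need Contexts

By Theorem 10, we can show that a formula is unprovable by finding inputs of bounded width whose witnesses violate Corollary 13.

### 5.1 Three Standard Meta-Theorems

**Reflexivity.** Parallel reduction has the following familiar specification.

```
par     : tm -> tm -> type.
parApp  : par M M' -> par N N' -> par (app M N) (app M' N').
parAbs  : ({x} par x x -> par (M x) (M' x)) -> par (abs M) (abs M').
parBeta : ({x} par x x -> par (M x) (M' x)) -> par N N'
          -> par (app (abs M) N) (M' N').
```

Its reflexivity is expressed by
$$\forall M{:}\mathsf{tm}.\ \exists D{:}\mathsf{par}\,M\,M.\ \top.\tag{R}$$
With contexts, the proof is an induction on $M$ that takes two clauses.

```
prefl : {M:tm} par M M -> type.
%mode prefl +M -D.
pr-app : prefl (app M N) (parApp D E) <- prefl M D <- prefl N E.
pr-abs : prefl (abs M) (parAbs D)
          <- ({x} {u:par x x} prefl x u -> prefl (M x) (D x u)).
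%block b : block {x:tm} {u:par x x} {v:prefl x u}.
%worlds (b) (prefl _ _).
%total M (prefl M _).
```

**Normalization.** Let $\mathsf{of}:\mathsf{tm}\to\mathsf{ty}\to\mathsf{type}$ specify simple typing as in [18], with a base type added to $\mathsf{ty}$. Let $\mathsf{nf}$ be any family such that, for ground $M$ and $N$, the type $\mathsf{nf}\,M\,N$ is inhabited exactly when $N$ encodes the β-normal form of the term encoded by $M$. Weak normalization is
$$\forall M{:}\mathsf{tm},\,T{:}\mathsf{ty},\,D{:}\mathsf{of}\,M\,T.\ \exists N{:}\mathsf{tm},\,E{:}\mathsf{nf}\,M\,N.\ \top.\tag{N}$$

**Decoding.** Let $\mathsf{rep}$ be a type whose ground objects are abstraction-free, such as closed de Bruijn terms or Gödel numbers. Let $\mathsf{dec}$ be any family that specifies a function from these objects onto the ground objects of type $\mathsf{tm}$. Its totality is
$$\forall B{:}\mathsf{rep}.\ \exists N{:}\mathsf{tm},\,E{:}\mathsf{dec}\,B\,N.\ \top.\tag{D}$$

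Formulations of (N) and (D) have been proved in Twelf, using contexts, by Abel [1] and Boyland [3] respectively. We can now state our main theorem.

**Theorem 15.** None of (R), (N) and (D) has a closed-world Twelf proof or a strict proof.

*Proof.* We show that none of them is tame.

For (D), take $C=\emptyset$. All inputs lie in $W_k$, so tameness would put every $T_\pi$ in one $W_k$. This contradicts Corollary 13.

For (N), take $C=\emptyset$ again. The λ-term encoded by $T_\pi$ is simply typable. It is therefore the β-normal form of a typable applicative combination of the combinators $S$ and $K$. Let $M$, $T$ and $D$ encode this combination, its type and its typing derivation.

These three objects are built by application from the constants of the signature and four fixed ground objects. Two of the four encode $S$ and $K$. The other two give their typing derivations as functions of objects of type $\mathsf{ty}$. Hence, for all large $k$, the inputs lie in $W_k$ for every $\pi$. The only possible value of $N$ is $T_\pi$, so tameness again contradicts Corollary 13.

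For (R), take $C=\{\mathsf{app},\mathsf{abs}\}$. Each $T_\pi$ is a $C$-form, so it lies in $W_k(C)$. The type $\mathsf{par}\,T_\pi\,T_\pi$ has exactly one canonical ground inhabitant $D_\pi$. Indeed, an inhabitant must begin with $n$ uses of $\mathsf{parAbs}$, which bind $x_1,u_1,\ldots,x_n,u_n$ with $u_i:\mathsf{par}\,x_i\,x_i$. Since there is no redex, it must continue with $n-1$ uses of $\mathsf{parApp}$. Its leaves must be $u_{\pi(1)},\ldots,u_{\pi(n)}$, in this order.

Pruning reduces each implicit argument in $D_\pi$ to a term of size one, and it preserves the structure just described. The $n!$ terms $D_\pi^\dagger$ are therefore distinct. Each has size $3n+5(n-1)+n<9n$. Tameness would put all the $D_\pi$ in one $W_k(C)$, contradicting Corollary 13. ∎

### 5.2 A Theorem of M₂ without a Closed-World Twelf Proof

We now show that strictness is essential to Theorem 10. Extend the signature of Section 2.1 as follows.

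```
p : tm.   q : tm.
eq     : tm -> tm -> type.
refl   : {M:tm} eq M M.
merge  : (tm -> tm) -> (tm -> tm) -> (tm -> tm -> tm) -> type.
mergeI : {H:tm -> tm -> tm} merge ([x] H x q) ([y] H p y) H.
```

The next formula says that two abstractions from the same term can be performed together:
$$\forall F,G{:}\mathsf{tm}\to\mathsf{tm},\ D{:}\mathsf{eq}\,(F\,\mathsf p)\,(G\,\mathsf q).\ \ \exists H{:}\mathsf{tm}\to\mathsf{tm}\to\mathsf{tm},\ E{:}\mathsf{merge}\,F\,G\,H.\ \top.\tag{M}$$

For variables $x,y:\mathsf{tm}$, write $\varphi=[\mathsf q/y]$ and $\psi=[\mathsf p/x]$. These substitutions change only leaves. Together they send $x,y,\mathsf p,\mathsf q$ to the distinct pairs $(x,\mathsf p)$, $(\mathsf q,y)$, $(\mathsf p,\mathsf p)$, $(\mathsf q,\mathsf q)$, and they fix all other leaves. A canonical object or type is therefore determined by its two images.

**Lemma 16.** The problem $(\mathsf{eq}\,(F\,\mathsf p)\,(G\,\mathsf q)=\mathsf{eq}\,M\,M,\ D=\mathsf{refl}\,M)$ has the mgu
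$$\sigma=\big((\lambda x.H\,x\,\mathsf q)/F,\ \ (\lambda y.H\,\mathsf p\,y)/G,\ \ H\,\mathsf p\,\mathsf q/M,\ \ \mathsf{refl}\,(H\,\mathsf p\,\mathsf q)/D\big).$$

*Proof.* Clearly $\sigma$ is a unifier. Let $\theta$ be any unifier, with values in a context $\Gamma$. Write $\theta(F)=\lambda x.s$ and $\theta(G)=\lambda y.t$ in canonical form, and let $r$ be the canonical form of $\theta(M)$.

Then $s$ arises from $r$ by changing some occurrences of $\mathsf p$ to $x$. Likewise, $t$ arises by changing some occurrences of $\mathsf q$ to $y$. Let $h$ result from making both changes, so that $h\varphi=s$ and $h\psi=t$.

We must check that $h$ has type $\mathsf{tm}$ in $\Gamma,x{:}\mathsf{tm},y{:}\mathsf{tm}$. Type checking for canonical forms is syntax directed [6]. It computes types by hereditary substitution, and it succeeds when certain pairs of canonical types coincide. Hereditary substitution commutes with $\varphi$ and $\psi$. Each comparison made for $h$ is thus mapped by $\varphi$ and $\psi$ to comparisons made for $s$ and $t$, which succeed. Since a type is determined by its two images, the comparison for $h$ succeeds too.

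It follows that $\theta$ is the composition of $\sigma$ with $(\lambda xy.h)/H$. ∎

**Theorem 17.** The formula (M) has a proof in M₂ that uses neither recursion nor lemmas. It has no closed-world Twelf proof and no strict proof.

*Proof.* For the proof in M₂, apply ∀R and analyze $D$. Only $\mathsf{refl}$ yields a premise, and Lemma 16 supplies the mgu. Finish by ∃R with the witnesses $H$ and $\mathsf{mergeI}\,H$.

Suppose now that (M) is tame. Take $C=\emptyset$ and a large $k$ such that $W_k$ also contains $\lambda x.x$, $\lambda x.\mathsf p$, $\lambda x.\mathsf q$,
$$\lambda fgx.\,\mathsf{app}\,(f\,x)\,(g\,x)\qquad\text{and}\qquad\lambda hx.\,\mathsf{abs}\,(h\,x).$$
We claim that $\lambda x.t\in W_k$ for every canonical $t:\mathsf{tm}$ with no free variable other than $x:\mathsf{tm}$. The proof is by induction on the number of occurrences of $\mathsf{app}$ and $\mathsf{abs}$ in $t$. Only the case $t=\mathsf{abs}\,(\lambda y.h)$ is not immediate.

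In this case, $F=\lambda x.h\varphi$ and $G=\lambda y.h\psi$ lie in $W_k$ by the induction hypothesis. Hence so does $\mathsf{refl}\,(F\,\mathsf p)$, which has type $\mathsf{eq}\,(F\,\mathsf p)\,(G\,\mathsf q)$. Tameness yields $H\in W_k$ such that $\mathsf{merge}\,F\,G\,H$ is inhabited. Then $H\,x\,y$ and $h$ have the same images under $\varphi$ and $\psi$, so $H=\lambda xy.h$. Thus $\lambda x.t=\lambda x.\mathsf{abs}\,(H\,x)$ lies in $W_k$, which proves the claim.

Every $T_\pi=(\lambda x.T_\pi)\,\mathsf p$ is now in $W_k$, contradicting Corollary 13. So (M) is not tame, and Theorem 10 applies. ∎

## 6 Conclusions and Future Work

We have shown that regular worlds let Twelf prove theorems about ground objects that no collection of closed-world lemmas can prove. The translation of [18] therefore cannot be extended to regular worlds if its target is M₂ with lemmas and strict case analysis. Techniques that make contexts explicit, such as Crary's [4], cannot remove regular worlds from every proof either. In the other direction, M₂ with arbitrary mgus cannot be translated back into closed-world Twelf.

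Two questions remain open. We have not determined whether M₂ with lemmas and non-strict mgus proves (R), (N) or (D). Theorem 17 shows that our invariant cannot decide this. Also, our method looks only at the witnesses that a theorem must produce. Meta-theorems with trivial witnesses, such as uniqueness of typing, would need a different argument. The finite models used by Loader [10] to study λ-definability may be a useful starting point.

## A Counting Theorem for Finitely Generated Sets

This appendix proves Theorem 11. A combination of generators can be much larger than its normal form, because it may discard arguments or merely rearrange them. We translate it into a combination in which every argument contributes to the result, and then compress this to linear size.

The distinction between arguments that contribute and those that do not follows Parys [13]. Our types also record the exact value of an argument of the second kind, so that the translation preserves the normal form together with its bindings.

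### A.1 Reduction to Combinations

We first reduce to the constants $\mathsf{abs}$ and $\mathsf{app}$, using normalization by evaluation [2]. Regard the constants of $G$ as free variables. Define closed terms ${\downarrow}_A:A\to o$ and ${\uparrow}_A:o\to A$ to be the identity at $o$, and put
$${\downarrow}_{A\to B}\,f=\mathsf{abs}\,(\lambda x.\,{\downarrow}_B(f\,({\uparrow}_A\,x))),\qquad {\uparrow}_{A\to B}\,u=\lambda a.\,{\uparrow}_B(\mathsf{app}\,u\,({\downarrow}_A\,a)).$$

Let $\tilde t$ result from $t$ by replacing each free variable $h:B$ with ${\uparrow}_B\,\hat h$, where $\hat h$ is a new variable of type $o$. An induction on long normal terms $t:A$ gives ${\downarrow}_A\,\tilde t=\ulcorner t\urcorner$, where
$$\ulcorner h\urcorner=\hat h,\qquad\ulcorner t\,u\urcorner=\mathsf{app}\,\ulcorner t\urcorner\,\ulcorner u\urcorner,\qquad\ulcorner\lambda x.t\urcorner=\mathsf{abs}\,(\lambda\hat x.\ulcorner t\urcorner).$$
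This encoding is injective at type $A$. It increases size by at most a constant factor, because the types of subterms of $t$ are subexpressions of finitely many fixed types.

Apply bracket abstraction to ${\downarrow}_A$ and to $\tilde g$ for each $g\in G$. Let $\mathcal B$ consist of $\mathsf{abs}$, $\mathsf{app}$ and the finitely many instances of $S$ and $K$ that result. A *combination* is an applicative term over $\mathcal B$ and variables of type $o$.

It suffices to show that, up to equality, there are $2^{O(n)}$ combinations of type $o$ and size at most $n$ whose variables lie in a fixed finite set.

### A.2 Tight Terms

The translated terms may use two more constants, $\mathsf{abs}_0:o\to o$ and $\mathsf{abs}_1:o$. We write $M\simeq M'$ if $M$ and $M'$ become equal when these are unfolded to $\lambda y.\mathsf{abs}\,(\lambda x.y)$ and $\mathsf{abs}\,(\lambda x.x)$, respectively.

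The *weight* $w(M)$ is the number of occurrences of variables and constants in $M$, as written, minus the number of abstractions. A term is *relevant* if each abstraction binds at least one occurrence. It is *trivial* if it is closed, has no constants, and each abstraction binds exactly one occurrence. A relevant term has nonnegative weight, and its weight is zero exactly when it is trivial.

A term is *tight* if it is relevant and $w(Q)\ge1$ for each of its subterms of the form $P\,Q$.

**Lemma 18.** (a) β-reduction preserves tightness and does not lower the weight of a tight term. It also preserves triviality.

(b) Each type has finitely many trivial β-normal terms.

*Proof.* (a) Contract a redex $(\lambda x.P)\,Q$ in a tight term, where $x$ occurs $m\ge1$ times in $P$. The weight changes by $(m-1)(w(Q)-1)\ge0$. No free variable is lost, so relevance is preserved.

Each argument in the new term comes from an old argument. It is unchanged, or has undergone this contraction, or has had $Q$ substituted for $x$. None of these operations lowers its weight, so tightness is preserved. In a trivial term, a contraction neither copies nor discards anything, so the result is trivial.

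(b) Consider a β-normal term without constants in which every free or bound variable occurs exactly once. Let $s$ be the total size of its type and the types of its free variables. We claim that it has at most $s/2$ variable occurrences.

Abstraction changes neither quantity. For a term $x\,L_1\cdots L_r$ of type $B$, the total $s$ exceeds the sum of the totals for the $L_i$ by twice the size of $B$. The claim follows by induction. In a closed normal term the type also determines the types of all binders, so there are finitely many possibilities. ∎

The *status* of a tight term is the symbol $\bullet$ if its weight is positive, and is its β-normal form otherwise.

### A.3 Translation of Combinations

We define, by recursion on a simple type $A$, a finite set of *refinements* of $A$. Each refinement $\tau$ has an associated simple type $\tau^\circ$.

A *demand* at $A$ is a pair $(\tau,\kappa)$, where $\tau$ refines $A$ and $\kappa$ is either $\bullet$ or a tight trivial β-normal term of type $\tau^\circ$. It is *dynamic* in the first case and *static* in the second. By Lemma 18(b), each refinement gives finitely many demands.

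The only refinement of $o$ is $o$, with $o^\circ=o$. The refinements of $A\to B$ have the form $\alpha\to\tau$, where $\alpha$ is a set of demands at $A$ and $\tau$ refines $B$. If $(\sigma_1,\bullet),\ldots,(\sigma_m,\bullet)$ lists the dynamic members of $\alpha$ in a fixed order, then
$$(\alpha\to\tau)^\circ=\sigma_1^\circ\to\cdots\to\sigma_m^\circ\to\tau^\circ.$$

An *$\alpha$-family* $N'$ assigns a term $N'_d:\sigma^\circ$ to each $d=(\sigma,\kappa)$ in $\alpha$, where $N'_d$ is $\kappa$ if $d$ is static. We write $M'\cdot N'$ for $M'$ applied, in order, to the members with dynamic indices. Define a logical relation by

- $M\rhd_o M'$ if $M\simeq M'$, and
- $M\rhd_{\alpha\to\tau}M'$ if $M\,N\rhd_\tau M'\cdot N'$ for all terms $N$ and $\alpha$-families $N'$ with $N\rhd_\alpha N'$.

Here $N\rhd_\alpha N'$ means that $N\rhd_\sigma N'_d$ for all $d=(\sigma,\kappa)$ in $\alpha$. These relations respect equality on both sides. We say that $M'$ *realizes* $(\tau,\kappa)$ for $M$ if $M'$ is tight, has status $\kappa$ and satisfies $M\rhd_\tau M'$.

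Let $\kappa\vee\alpha$ be $\bullet$ if $\alpha$ has a dynamic member, and $\kappa$ otherwise. We assign demands to combinations by three rules, writing $N:\alpha$ when $N:d$ holds for all $d\in\alpha$.

1. $x:(o,\bullet)$ for each variable $x$.
2. $g:d$ for $g\in\mathcal B$, if some closed term realizes $d$ for $g$. We fix one such term $g_d$.
3. If $M:(\alpha\to\tau,\kappa)$ and $N:\alpha$, then $M\,N:(\tau,\kappa\vee\alpha)$.

There are only finitely many terms $g_d$.

**Lemma 19.** If $M:d$, then $d$ is realized for $M$ by an applicative term over the $g_e$ and the variables of $M$.

*Proof.* We use induction on the derivation. The first two rules are immediate. For the third, take realizers $M'$ and $N'_e$, for $e\in\alpha$, from the induction hypothesis. Normalizing the $N'_e$ with static indices gives an $\alpha$-family $N'$ with $N\rhd_\alpha N'$. Hence $M\,N\rhd_\tau M'\cdot N'$. The arguments actually supplied are tight and have positive weight, so $M'\cdot N'$ is tight and has status $\kappa\vee\alpha$. ∎

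**Lemma 20.** Every combination $M$ of type $o$ satisfies $M:(o,\bullet)$.

*Proof.* We use induction on $|M|$, with a secondary induction on the length of the longest β-reduction from $M$. The only demand at $o$ is $(o,\bullet)$, since no trivial term has type $o$. Let $\omega=\{(o,\bullet)\}$.

**Case:** $M$ is a variable. This is the first rule.

**Case:** $M$ is $\mathsf{app}\,N\,P$. The term $\mathsf{app}$ realizes $(\omega\to\omega\to o,\bullet)$ for itself. Apply the induction hypothesis to $N$ and $P$, and then use the third rule twice.

**Case:** $M$ is $\mathsf{abs}\,N$. For a fresh variable $x$ we have $|N\,x|<|M|$, so $N\,x:(o,\bullet)$. By inversion, $N:d$ for some $d=(\alpha\to o,\kappa)$ with $\kappa\vee\alpha=\bullet$. Thus $d$ is one of
$$(\omega\to o,\bullet),\qquad(\emptyset\to o,\bullet),\qquad(\omega\to o,\lambda x.x).$$
We claim that $\mathsf{abs}$, $\mathsf{abs}_0$ and $\mathsf{abs}_1$, respectively, realize $(\{d\}\to o,\bullet)$ for $\mathsf{abs}$.

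Suppose that $P\rhd_{\{d\}}P'$, and apply the definition of the relation to a fresh variable $z$. In the three cases this gives $P\simeq P'_d$, $P\simeq\lambda z.P'_d$ and $P\simeq\lambda z.z$. The claim follows, and the third rule gives $M:(o,\bullet)$.

In the two remaining cases, $M$ is a $K$-redex or an $S$-redex applied to zero or more further arguments. The induction hypothesis applies after this redex is contracted. It is therefore enough to show that each demand assigned to the contractum is also assigned to the redex.

**Case:** the redex is $K\,N\,P$. Let $N:d$ with $d=(\tau,\kappa)$. Let $K'$ be $\lambda x.x$ if $d$ is dynamic, and $\kappa$ otherwise. Then $K'$ is closed and tight, and $K\rhd_{\{d\}\to\emptyset\to\tau}K'$. The second rule, followed by two uses of the third, gives $K\,N\,P:d$.

**Case:** the redex is $S\,N\,P\,Q$. Let $N\,Q\,(P\,Q):(\tau,\kappa)$. By inversion, there is a demand $d=(\alpha\to\gamma\to\tau,\kappa_0)$ with
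$$N:d,\qquad Q:\alpha,\qquad P\,Q:\gamma,\qquad\kappa=(\kappa_0\vee\alpha)\vee\gamma.$$
For each $b=(\tau_b,\kappa_b)$ in $\gamma$, a further inversion gives $e_b=(\delta_b\to\tau_b,\kappa'_b)$ with
$$P:e_b,\qquad Q:\delta_b,\qquad\kappa_b=\kappa'_b\vee\delta_b.$$
Put $\epsilon=\{e_b\mid b\in\gamma\}$ and $\zeta=\alpha\cup\bigcup_{b}\delta_b$. Then $P:\epsilon$ and $Q:\zeta$.

Let $x$, $y$ and $z$ be families for $\{d\}$, $\epsilon$ and $\zeta$ whose members with dynamic indices are distinct fresh variables. Put $R_b=y_{e_b}\cdot(z|_{\delta_b})$. If $b$ is static, then so are $e_b$ and all members of $\delta_b$, and $R_b$ is $\kappa_b$. If $b$ is dynamic, then $R_b$ contains one of the fresh variables. In particular, $R$ is a $\gamma$-family. Define
$$S'=\lambda x.\lambda y.\lambda z.\ \big(x_d\cdot(z|_\alpha)\big)\cdot R,$$
where the abstractions bind just the fresh variables, in order.

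Every fresh variable occurs in the body, since the omitted terms $R_b$ contain none. Every argument supplied by the operation $\cdot$ contains a fresh variable, so it has positive weight. The terms taken from static demands are themselves tight. Thus $S'$ is closed and tight.

Next suppose that $N_0\rhd_{\{d\}}N'$, $P_0\rhd_\epsilon P'$ and $Q_0\rhd_\zeta Q'$. Let $R'$ be $R$ with $P'$ and $Q'$ substituted for $y$ and $z$. The definition of the relation gives $P_0\,Q_0\rhd_\gamma R'$, and then
$$N_0\,Q_0\,(P_0\,Q_0)\ \rhd_\tau\ \big(N'_d\cdot(Q'|_\alpha)\big)\cdot R'.$$
Hence $S\rhd_{\{d\}\to\epsilon\to\zeta\to\tau}S'$.

The rules now give $S\,N\,P\,Q:(\tau,\kappa_1)$, where $\kappa_1$ is obtained from the status of $S'$ by applying $\vee$ with $\{d\}$, $\epsilon$ and $\zeta$. If one of these sets has a dynamic member, then $\kappa_1$ and $\kappa$ are both $\bullet$. Otherwise $S'$ is $\kappa_0$, and $\kappa_1=\kappa_0=\kappa$. ∎

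### A.4 Proof of Theorem 11

Let $M$ be a combination of type $o$ with $|M|\le n$, whose variables lie in the fixed finite set. Lemmas 19 and 20 give a tight term $M'\simeq M$ of positive weight. It is built by application from these variables and the terms $g_d$.

Unfolding $\mathsf{abs}_0$ and $\mathsf{abs}_1$ turns the long normal form of $M'$ into that of $M$ without reducing its size. By Lemma 18(a), the weight of $M'$ is at most that of its β-normal form, which is at most $|M'|$. Hence
$$w(M')\le|M'|\le|M|\le n.$$

View $M'$ as an ordered tree. Each node is labelled by a variable or some $g_d$, and its children are the arguments to which that label is applied. The weights of the labels add up to $w(M')$, so at most $n$ nodes have a label of positive weight. Every subtree has positive weight, so these nodes include all the leaves. It follows that fewer than $n$ nodes have two or more children.

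Every other node has a trivial label and exactly one child. A maximal chain of such nodes represents
$$L_1\,(\cdots(L_r\,X)\cdots)=\big(\lambda x.\,L_1\,(\cdots(L_r\,x)\cdots)\big)\,X.$$
The abstraction on the right is trivial. Its type is $B\to B'$, where $B$ and $B'$ are subexpressions of the types of the finitely many possible labels. By Lemma 18, its β-normal form belongs to a finite set that does not depend on $M$. Replace the chain by a single node with this normal form as its label.

Each chain lies directly above one of the fewer than $2n$ nodes counted earlier. The resulting tree therefore has fewer than $4n$ nodes. Its labels come from a fixed finite set, say of size $\ell$, and it determines $M$ up to equality. There are at most $(4\ell)^{4n}$ such trees, which proves the theorem. ∎
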